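# A Short Proof of the Existence of the Penalized Likelihood Estimate of a Mixing Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Levine and Zhu estimate a mixing density on a compact interval by maximizing the log-likelihood minus a positive multiple of the integrated squared second derivative of the log-density. For component densities continuous in the mixing variable, they showed that the estimate exists if some log-linear density has a higher likelihood than both point masses at the endpoints. We give a short, self-contained proof. After a quantile substitution, the penalized likelihood remains defined when the slope of the log-density is infinite, so the slope never has to be bounded. Weak compactness and bounded convergence then finish the argument. In the same setting, the proof shows that the estimate exists if and only if some admissible density has a penalized log-likelihood at least as large as the log-likelihoods of both endpoint masses.

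**Key words:** Mixture model; Mixing density; Penalized likelihood; Existence; Compactification; Quantile function.

## 1 Introduction

Let $y_1,\dots,y_n$ be observations from a mixture with a known component density $f(y|x)$ and an unknown mixing density on a compact interval $[a,b]$, $a<b$. If the mixing density is proportional to $e^{\eta}$, the mixture density is

$$h(y|\eta)=\frac{\int_a^b f(y|x)e^{\eta(x)}\,dx}{\int_a^b e^{\eta(x)}\,dx}. \tag{1.1}$$

For a smoothing parameter $\lambda>0$, put

$$l(\eta)=\frac1n\sum_{i=1}^n\log h(y_i|\eta),\qquad J(\eta)=\int_a^b[\eta''(x)]^2dx,\qquad l_p(\eta)=l(\eta)-\lambda J(\eta). \tag{1.2}$$

Liu, Levine and Zhu (2007, 2009) defined the nonparametric maximum penalized likelihood estimate (NPMPLE) as a maximizer of $l_p$ over $\mathcal H=W^{2,2}[a,b]$. Its existence is not automatic. The penalty vanishes on linear functions, so a maximizing sequence may become steeper and steeper and push all its mass to $a$ or $b$. This article gives a simpler proof of their existence theorem. We refer to their work as LLZ; theorem numbers and descriptions of proofs follow the 2007 report.

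### 1.1 Existing results on existence

For direct density estimation with a penalty on the log-density, existence was studied by Silverman (1982) and Gu and Qiu (1993). Gu and Qiu reduce the question to the null space of the penalty. Their result requires a concave log-likelihood, and the mixture log-likelihood $l$ need not be concave. For mixtures, Madrid-Padilla, Polson and Scott (2017) prove existence over compact sieves, in which derivatives of the log-density are bounded by assumption. Royset and Wets (2018) give a general existence theorem for closed classes of functions, whereas the difficulty here is that the class of densities is not closed.

The closest work is Theorem 1 of LLZ, who identified the two endpoint masses as the obstruction. We know of no proof other than theirs. It begins with a lemma giving a maximizer when $|\eta'(a)|$ and $J(\eta)$ are both bounded. That lemma uses the Arzelà–Ascoli theorem, weak compactness, and the identification of a weak limit as a derivative. Three further steps treat a maximizing sequence $\eta_k$. A concentration estimate near an endpoint bounds $|\eta_k'(a)|-\{(b-a)J(\eta_k)\}^{1/2}$ from above. A growth estimate for $l$ then bounds $J(\eta_k)$, and the two are combined to bound $|\eta_k'(a)|$.

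### 1.2 Allowing infinite slopes

We let the slope $c=\eta'(a)$ range over the compact interval $[-\infty,\infty]$. The substitution $x=q_c(s)$, where $q_c$ is the quantile function of the density proportional to $e^{cx}$, turns (1.1) into a ratio of integrals with bounded integrands. This ratio is also defined at $c=\pm\infty$, where it equals $f(y|b)$ or $f(y|a)$. A single passage to the limit then covers finite and infinite slopes together. The preliminary lemma, the Arzelà–Ascoli theorem and the concentration and growth estimates are no longer needed.

The ingredients are classical. The outline is the direct method of the calculus of variations (Buttazzo, Giaquinta and Hildebrandt, 1998), which LLZ also follow. Splitting $\eta$ by Taylor's formula is standard for splines (Wahba, 1990). Maximizing a likelihood over a model enlarged by its limits is the idea behind the completion of an exponential family; see Barndorff-Nielsen (1978) and Eck and Geyer (2018, Theorem 4). The use of quantile functions to turn convergence in distribution into pointwise convergence is familiar from Skorokhod's representation. Our contribution is to combine these devices for $l_p$.

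### 1.3 Organization of the paper

Section 2 states the existence theorem and deduces the result of LLZ. Section 3 is a complement that treats the M-step of their algorithm in the same coordinates; Section 2 does not depend on it. Section 4 contains concluding remarks, and the proofs are in the appendix.

## 2 Existence of the Nonparametric Maximum Penalized Likelihood Estimate

Write $f_i(x)=f(y_i|x)$. We make one assumption:

**(A)** Each $f_i$ is nonnegative, continuous and not identically zero on $[a,b]$.

It follows from Assumption (A1) of LLZ and the lower bound in their (A2). Their Assumption (A0) and the upper bound in (A2) are not needed. Under (A), $l_p$ is finite on $\mathcal H$. With the convention $\log0=-\infty$, the log-likelihoods of the endpoint masses and their maximum are

$$L_a=\frac1n\sum_{i=1}^n\log f_i(a),\qquad L_b=\frac1n\sum_{i=1}^n\log f_i(b),\qquad L=\max\{L_a,L_b\}.$$

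**Theorem 1.** *Assume (A) and let $\lambda>0$. Then $l_p$ has a maximizer in $\mathcal H$ if and only if*

$$l_p(\eta^*)\ge L\quad\text{for some }\eta^*\in\mathcal H. \tag{2.1}$$

A linear function $\eta^*$ has $l_p(\eta^*)=l(\eta^*)$. Theorem 1 and Corollary 1 of LLZ are therefore immediate.

**Corollary 1.** *Assume (A). If $l(\eta^*)>L$ for some $\eta^*(x)=c^*x+d^*$, then for every $\lambda>0$ there is an $\hat\eta\in\mathcal H$ with $l_p(\hat\eta)\ge l_p(\eta)$ for all $\eta\in\mathcal H$. In particular, this holds if the uniform density has a higher likelihood than both endpoint masses.*

Condition (2.1) can fail. If $f(y|x)$ is the $N(x,\sigma^2)$ density and every $y_i\ge b$, then each $f_i$ is strictly increasing on $[a,b]$. Hence $l_p(\eta)<L_b$ for all $\eta$, and there is no NPMPLE.

Condition (2.1) is also strictly weaker than the hypothesis of Corollary 1. Take $[a,b]=[-1,1]$ and a single Bernoulli observation with

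$$f_1(x)=\tfrac12\{1-p(x)\},\qquad p(x)=(1-x^2)(x^2-\tfrac1{10}),$$

so that $L=\log\frac12$. Since $p$ is even and $p(x)\{\cosh(cx)-\cosh(c/\sqrt{10})\}\ge0$,

$$\int_{-1}^1p(x)e^{cx}dx\ge\cosh(c/\sqrt{10})\int_{-1}^1p(x)\,dx=\tfrac{2}{15}\cosh(c/\sqrt{10})>0.$$

Thus $l(\eta)<L$ for every linear $\eta$. On the other hand, $f_1(0)>\frac12$, so $\eta^*(x)=-Kx^2$ has $l(\eta^*)>L$ for a large enough $K$. For this $\eta^*$, (2.1) holds for all sufficiently small $\lambda$.

## 3 The Maximizer in the M-step

Each M-step of the functional EM algorithm of LLZ maximizes

$$\tilde Q(\eta)=\int_a^b\eta\psi\,dx-\int_a^be^{\eta}\,dx-\lambda J(\eta), \tag{3.1}$$

where $\psi$ is the average of the $n$ current posterior densities of the latent variables. Under (A), $\psi$ is a continuous probability density. The next statement contains Theorems 2–4 of LLZ, together with the regularity of the maximizer, for which they refer to Clarke and Vinter (1990). Its proof is a standard variational argument, included for completeness.

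**Theorem 2.** *Let $\psi$ be a continuous probability density on $[a,b]$ and let $\lambda>0$. Then $\tilde Q$ has exactly one maximizer $\eta$ in $\mathcal H$. It satisfies $\int_a^be^\eta dx=1$, belongs to $C^4[a,b]$, and is the only solution in $C^4[a,b]$ of*

$$2\lambda\eta^{(4)}=\psi-e^\eta,\qquad \eta''(a)=\eta'''(a)=\eta''(b)=\eta'''(b)=0. \tag{3.2}$$

## 4 Concluding Remarks

The proof of Theorem 1 shows that, under (A), the penalized likelihood always attains its maximum once the two endpoint masses are admitted with zero penalty. The hypothesis of LLZ enters only at the end, to ensure that a density attains this maximum. The theorem concerns existence alone. It does not assert that the NPMPLE is unique or that the EM iterations converge to it.

## Appendix

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L_2=L_2(a,b)$. Besides calculus and the bounded convergence theorem, we use one textbook fact: every bounded sequence $v_k$ in $L_2$ has a weakly convergent subsequence, and its limit $v$ satisfies $\|v\|\le\liminf\|v_k\|$ along that subsequence.

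### Proof of Theorem 1

*Proof.* **Step 1: A change of variables.** For $v\in L_2$ and $x\in[a,b]$, let

$$u_v(x)=\int_a^x(x-t)v(t)\,dt=\langle(x-\cdot)_+,v\rangle,\qquad\text{so that}\quad |u_v(x)|\le(b-a)^{3/2}\|v\|. \tag{a-1}$$

By Taylor's formula, $\mathcal H$ consists exactly of the functions $\eta(x)=d+cx+u_v(x)$ with $c,d\in\mathbb R$ and $v=\eta''\in L_2$. For $0<s<1$ and real $c\ne0$, define

$$q_c(s)=\frac1c\log\{(1-s)e^{ca}+se^{cb}\}\in[a,b].$$

Its limits as $c\to-\infty$, $0$ and $\infty$ are $a$, $(1-s)a+sb$ and $b$. We use these as the definitions of $q_{-\infty}(s)$, $q_0(s)$ and $q_\infty(s)$, so that $c\mapsto q_c(s)$ is continuous on $[-\infty,\infty]$.

For finite $c$, the substitution $x=q_c(s)$ turns $e^{cx}dx$ on $(a,b)$ into a constant multiple of $ds$ on $(0,1)$. Hence $h(y_i|\eta)$ equals

$$h_i(c,v)=\frac{\int_0^1f_i(q_c(s))\,e^{u_v(q_c(s))}\,ds}{\int_0^1e^{u_v(q_c(s))}\,ds}. \tag{a-2}$$

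This formula also makes sense for $c=-\infty$ and $c=\infty$, where it gives $f_i(a)$ and $f_i(b)$. On $[-\infty,\infty]\times L_2$, put

$$F(c,v)=\frac1n\sum_{i=1}^n\log h_i(c,v)-\lambda\|v\|^2\in[-\infty,\infty).$$

Then $F(c,v)=l_p(d+cx+u_v)$ for finite $c$, and $F(\pm\infty,v)\le L$.

**Step 2: $F$ attains its supremum.** Take $(c_k,v_k)$ with $F(c_k,v_k)\to\sup F$. Since $h_i\le\max f_i$ and $\sup F\ge F(0,0)>-\infty$, the norms $\|v_k\|$ are bounded. Pass to a subsequence along which $c_k\to c$ in $[-\infty,\infty]$ and $v_k\to v$ weakly.

Fix $s\in(0,1)$. Then $x_k=q_{c_k}(s)$ tends to $x=q_c(s)$, so $f_i(x_k)\to f_i(x)$. Also $(x_k-\cdot)_+\to(x-\cdot)_+$ in norm, so

$$u_{v_k}(x_k)=\langle(x_k-\cdot)_+,v_k\rangle\longrightarrow\langle(x-\cdot)_+,v\rangle=u_v(x).$$

The integrands in (a-2) therefore converge pointwise, and they are uniformly bounded by (a-1). Bounded convergence gives $h_i(c_k,v_k)\to h_i(c,v)$. Together with $\|v\|\le\liminf\|v_k\|$, this yields $F(c,v)\ge\lim F(c_k,v_k)=\sup F$.

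**Step 3: Conclusion.** Suppose (2.1) holds, and let $(c,v)$ maximize $F$. If $c$ is finite, then $cx+u_v(x)$ maximizes $l_p$. If $c=\pm\infty$, then $\sup l_p\le F(c,v)\le L\le l_p(\eta^*)$, so $\eta^*$ itself maximizes $l_p$.

Conversely, bounded convergence in (a-2) with $v=0$ shows that $l_p(cx)=F(c,0)$ tends to $L_a$ as $c\to-\infty$ and to $L_b$ as $c\to\infty$. Any maximizer of $l_p$ therefore satisfies (2.1). □

### Proof of Theorem 2

*Proof.* All integrals without limits are over $[a,b]$.

**Step 1: Existence.** Let $\mu=\int x\psi(x)\,dx$, so that $a<\mu<b$. The maximum of $\tilde Q(d+cx+u_v)$ over $d\in\mathbb R$ is attained, and it equals

$$G(c,v)=\int u_v\psi\,dx-\log\int e^{c(x-\mu)+u_v(x)}dx-\lambda\|v\|^2-1.$$

By (a-1),

$$G(c,v)\le-\log\int e^{c(x-\mu)}dx+2(b-a)^{3/2}\|v\|-\lambda\|v\|^2.$$

The first term on the right is continuous in $c$ and tends to $-\infty$ as $|c|\to\infty$. A maximizing sequence for $G$ is therefore bounded in $\mathbb R\times L_2$. Along a subsequence, $c_k\to c\in\mathbb R$ and $v_k\to v$ weakly, so $u_{v_k}\to u_v$ pointwise and boundedly. Bounded convergence and $\|v\|\le\liminf\|v_k\|$ show that $(c,v)$ maximizes $G$.

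**Step 2: Uniqueness.** For $\eta\in\mathcal H$, write $r=\psi-e^\eta$. If $\eta$ is a maximizer, differentiating $\tilde Q(\eta+t\xi)$ at $t=0$ gives

$$\int r\xi\,dx=2\lambda\int\eta''\xi''\,dx\qquad\text{for all }\xi\in\mathcal H. \tag{a-3}$$

Conversely, (a-3) implies that for every nonzero $\xi\in\mathcal H$,

$$\tilde Q(\eta)-\tilde Q(\eta+\xi)=\int e^\eta(e^\xi-1-\xi)\,dx+\lambda J(\xi)>0.$$

Thus the maximizer is unique and is the only solution of (a-3). Taking $\xi\equiv1$ in (a-3) gives $\int e^\eta dx=1$.

**Step 3: The differential equation.** Let $R(t)=\int_t^b(x-t)r(x)\,dx$. It is the only $C^2$ function with $R''=r$ and $R(b)=R'(b)=0$. Taylor's formula for $\xi$ and Fubini's theorem give

$$\int r\xi\,dx=-\xi(a)R'(a)+\xi'(a)R(a)+\int R\,\xi''\,dx.$$

The quantities $\xi(a)$, $\xi'(a)$ and $\xi''\in L_2$ can be chosen independently. Hence (a-3) holds if and only if $2\lambda\eta''=R$ and $R(a)=R'(a)=0$. This is equivalent to saying that $\eta\in C^4[a,b]$ and $\eta$ solves (3.2). □
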